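# SAMPLING CONVEX BODIES: POLYNOMIALS OF GROWING DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex body in $\mathbf R^n$, let $1\le d\le n^{1/250}$, and let $D=\binom{n+d}{d}$. We show that, for $0<\varepsilon\le1$, a sample of $6D/\varepsilon^2$ independent uniform points of $K$ gives the mean square on $K$ of all polynomials of degree at most $d$ simultaneously, up to a factor $1\pm\varepsilon$, with probability tending to $1$ as $n\to\infty$. The case $d=1$ is the approximation of the inertia ellipsoid. In the same range of degrees, the extreme eigenvalues of the empirical moment matrix obey the Bai–Yin law. The results hold for every log-concave density. The exponent $1/250$ cannot be replaced by any number larger than $1/3$.

## 1. Introduction and main results

**Notation.** We write $C,c,n_0$ for positive absolute constants, not necessarily the same at each occurrence, and $C(d)$ for a constant which may depend on $d$. The Euclidean norm is $|\cdot|$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. For a random variable or vector, $\|Z\|_q=(\mathbf E|Z|^q)^{1/q}$. A random vector $X$ in $\mathbf R^n$ is *log-concave* if it has a log-concave density; the main example is a uniform point of a convex body. It is *isotropic* if $\mathbf EX=0$ and $\mathbf EX\otimes X=\mathrm{Id}$. Independent copies of $X$ are denoted $X_1,\dots,X_N$.

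Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbf R^n$, with the norm $\|p\|_2=\|p(X)\|_2$. Its dimension is $D=D_d=\binom{n+d}{d}$. Choose an orthonormal basis $\Phi=(\varphi_1,\dots,\varphi_D)$ of $\mathcal P_d$ and define the *empirical moment matrix*

$$A_d^N(X)=\frac1N\sum_{i=1}^N\Phi(X_i)\otimes\Phi(X_i).$$

Its extreme eigenvalues are the extreme values of $\frac1N\sum_i p(X_i)^2$ on the unit sphere of $\mathcal P_d$. Its spectrum does not change if we change the basis or apply an invertible affine map to $X$.

Kannan, Lovász and Simonovits [18] asked how many points of a convex body must be sampled to approximate the mean squares of all linear forms. After the work of Bourgain [9] and Rudelson [23], Aubrun [4] removed the last logarithmic factor for bodies invariant under the coordinate reflections.

**Theorem (Aubrun).** *Let $X$ be uniform on an unconditional isotropic convex body in $\mathbf R^n$, let $0<\varepsilon\le 1$ and $N\ge Cn/\varepsilon^2$. Then $\|\frac1N\sum_i X_i\otimes X_i-\mathrm{Id}\|\le\varepsilon$ with probability at least $1-C\exp(-cn^{1/5})$.*

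Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1, 2] extended this to all isotropic log-concave vectors, with probability $1-C\exp(-c\sqrt n)$. Chafaï and Tikhomirov [11] showed that when $n/N\to\beta\in(0,1)$, the extreme eigenvalues tend to $(1\pm\sqrt\beta)^2$, the limits found by Bai and Yin [5] for independent coordinates. Their fluctuations are studied in [6, 12].

These results concern degree $1$. In higher degree, the standard criterion [14] asks for a sample of size $\sup|\Phi|^2$ times a logarithm, the supremum being over the support of $X$. Already for the cube, this supremum is at least $3^d\binom nd$. Tikhomirov's theorem on heavy-tailed vectors [25] avoids the logarithm. However, it needs a bound on $\max_i|\Phi(X_i)|$, and it involves moment comparison constants which grow exponentially with $d$. Sharp limits were obtained by Kogan, Nandy and Huang [20] for multilinear monomials of fixed degree in independent variables. The Marchenko–Pastur laws for tensor powers in [10, 13] allow growing degree, under independence or symmetry assumptions, but do not exclude outlying eigenvalues.

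We show that linear forms can be replaced by all polynomials of degree up to a power of $n$, on every convex body. The number of points needed per coefficient does not depend on the degree.

**Theorem 1.** *Let $X$ be a log-concave random vector in $\mathbf R^n$, let $1\le d\le n^{1/250}$ and $0<\varepsilon\le1$. Put $\gamma=\max\left(\frac1{4d+1},\frac1{200}\right)$. If $N\ge 6D/\varepsilon^2$, then with probability at least $1-C\exp(-cn^{\gamma})$,*

$$(1-\varepsilon)\,\mathbf Ep(X)^2\le\frac1N\sum_{i=1}^Np(X_i)^2\le(1+\varepsilon)\,\mathbf Ep(X)^2\qquad\text{for all }p\in\mathcal P_d. \tag{1}$$

The case $d=1$ contains Aubrun's theorem, although in that case the probability bound of [1, 2] is better than ours. To our knowledge the result is new for every $d\ge2$. If $N<D$, some non-zero $p\in\mathcal P_d$ vanishes on the whole sample. The next theorem covers all $N\geq D$ and gives the Bai–Yin constants.

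**Theorem 2.** *Let $X$ be a log-concave random vector in $\mathbf R^n$, let $1\le d\le n^{1/250}$ and $N\ge D$. Put $A=A_d^N(X)$ and $\eta=n^{-1/1000}$. With probability at least $1-C\exp(-n^{1/200})$,*

$$1-(1+\eta)\sqrt{\frac DN}\le\sqrt{\lambda_{\min}(A)}\le\sqrt{\lambda_{\max}(A)}\le1+(1+\eta)\sqrt{\frac DN}. \tag{2}$$

In particular, for any fixed $\rho>1$ and large $n$, a sample of $\rho D$ points gives (1) with $1\pm\varepsilon$ replaced by positive constants depending only on $\rho$. In this regime the bounds (2) are asymptotically attained.

**Corollary.** *For each $n$, let $X^{(n)}$ be log-concave in $\mathbf R^n$ and let $1\le d_n\le n^{1/250}$. Suppose that $\binom{n+d_n}{d_n}/N_n\to\beta\in(0,1)$. Then the smallest and largest eigenvalues of $A_{d_n}^{N_n}(X^{(n)})$ converge in probability to $(1-\sqrt\beta)^2$ and $(1+\sqrt\beta)^2$.*

We have not optimized the exponents, but the degree must be restricted to some power of $n$.

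**Theorem 3.** *Let $X$ be uniform on a cube in $\mathbf R^n$. Suppose that $d^3/n\to\infty$, $d^2/n\to0$ and $D\le N\le D\exp(\frac12\sqrt{d^3/n})$. Then $\lambda_{\max}(A_d^N(X))\to\infty$ in probability.*

**Question.** For $a<1/3$ and $d\le n^a$, do $C D/\varepsilon^2$ points give (1) with probability tending to $1$, for every convex body?

## 2. The approach: two auxiliary results and the plan of the proof

Let $Y$ be a random vector in $\mathbf R^D$, not necessarily centered, with $\mathbf EY\otimes Y=\mathrm{Id}$. We say that $Y$ has property $H(q,\delta)$ if for every real symmetric matrix $M$,

$$\big\|\langle MY,Y\rangle-\operatorname{tr}M\big\|_q\le\delta\sqrt D\,\|M\|_{HS}. \tag{3}$$

Most of the work goes into verifying this property for $\Phi(X)$.

**Proposition 1.** *Let $X$ be log-concave in $\mathbf R^n$, with $n\ge n_0$ and $1\le d\le n^{1/250}$. Then $\Phi(X)$ has*

(a) *property $H(n^{1/200},\,n^{-11/1000})$;*

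(b) *property $H(q,\,C(d)q^{2d}/\sqrt n)$ for every $q\ge2$.*

*Remark.* With $M=\mathrm{Id}$, part (b) is a thin-shell estimate for the Christoffel–Darboux kernel:

$$\operatorname{Var}|\Phi(X)|^2\le C(d)D^2/n.$$

For fixed $d$ this order is optimal. Indeed, if $X$ is standard Gaussian, the Hermite basis gives $\operatorname{Cov}(|\Phi(X)|^2,|X|^2)=\sum_{|\alpha|\le d}2|\alpha|\ge D$, so the variance is at least $D^2/(2n)$. This also shows that for $d\geq2$ we cannot use [12, 15], where quadratic forms must fluctuate on the scale $D^{o(1)}\|M\|_{HS}$.

The weaker property (3) is still enough to locate the extreme eigenvalues.

**Proposition 2.** *Let $0<\eta\le1$, $q\ge\max(2,\log D)$ and $D^{-1/2}\le\delta\le10^{-12}\eta^8q^{-1/2}$. Let $Y_1,\dots,Y_N$, with $N\ge D$, be independent copies of a vector in $\mathbf R^D$ having property $H(q,\delta)$. Then $A=\frac1N\sum_iY_i\otimes Y_i$ satisfies (2) with probability at least $1-2e^{-q}$.*

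The difficulty in Proposition 1 is that the basis $\Phi$ is not explicit, and some polynomials have unexpectedly small norm (see [16]). For instance, $\operatorname{Var}|X|^2$ is less than $4$ on the isotropic Euclidean ball, while it is $2n$ in Gauss space. Normalizing such polynomials magnifies their derivatives, which obstructs a direct use of concentration of measure.

Instead, we couple $X$ with a copy $Y$ of $X$ conditioned on a rare event, and expand $p((1-t)X+tY)$ in powers of $t$. The $j$th coefficient is a linear operator applied to $p$. Log-concavity and Markov's polynomial inequality bound its operator norm. Its Hilbert–Schmidt norm is small with respect to a second, explicit, Euclidean structure on $\mathcal P_d$. It remains to count the directions in which the true norm is much smaller than the explicit one, and we do this with Hadamard's three-circles theorem.

We use the recent solution of the Kannan–Lovász–Simonovits conjecture, in the form given by Bizeul, Klartag and Lehec [8, Theorem 1.1], whose proof builds on work of Song and Zhang.

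**Theorem (Poincaré inequality).** *There is an absolute constant $C_P\ge1$ such that $\operatorname{Var}f(X)\le C_P\mathbf E|\nabla f(X)|^2$ for every isotropic log-concave $X$ and every locally Lipschitz, square-integrable $f$.*

*Remark.* The dimension-free constant is needed only for Proposition 1(b), which gives the exponent $1/(4d+1)$ in Theorem 1. For everything else Klartag's bound $C_P\le C\log n$ [19] suffices. The constants $C$ of Section 4 then become fixed powers of $\log n$, and each inequality where their size matters has a power of $n$ to spare.

Section 3 derives the main results. Propositions 1 and 2 are proved in Sections 4 and 5.

## 3. Proofs of the main results

In Theorems 1 and 2 we may assume that $n$ is large, by increasing $C$. Note that $n\le D\le(n+1)^d$.

*Proof of Theorem 2.* Take $q=n^{1/200}$ and $\delta=n^{-11/1000}$. For large $n$ we have $q\ge d\log(n+1)\geq\log D$ and $\delta\sqrt q=n^{-0.0085}\le10^{-12}\eta^8$. Now apply Propositions 1(a) and 2. □

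*Proof of Theorem 1.* Since $1.01/\sqrt6<\sqrt2-1$, inequality (2) with $\eta\le1/100$ and $N\ge6D/\varepsilon^2$ implies (1). Thus Theorem 2 settles the case $\gamma=1/200$.

Otherwise $d\le49$, and we may take $C(d)=C\ge1$ in Proposition 1(b). Choose $q=cn^{1/(4d+1)}$ and $\delta=Cq^{2d}/\sqrt n$. Then $\delta\sqrt q=Cc^{2d+1/2}$. For $c$ small and $n$ large, Proposition 2 applies with $\eta=1/100$. □

*Proof of the Corollary.* By Proposition 1(a), $(\langle M\Phi,\Phi\rangle-\operatorname{tr}M)/D\to0$ in probability for every sequence of matrices $M$ with bounded operator norms. Under this condition, the empirical spectral distribution converges to the Marchenko–Pastur law with parameter $\beta$ [27, Theorem 2.1]. The support of that law is $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. So, with probability tending to $1$, there are eigenvalues in any fixed neighborhood of either endpoint. Theorem 2 excludes eigenvalues at a fixed positive distance from this interval. □

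*Proof of Theorem 3.* Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^n$, so that $x_i^2$ has mean $1$ and variance $4/5$. Multilinear monomials are orthonormal, hence

$$|\Phi(x)|^2\ge Z(x):=\sum_{|I|=d}\ \prod_{i\in I}x_i^2.$$

Put $t=\sqrt{d/n}$ and let $\nu$ have density $\prod_i(1+t(x_i^2-1))$ with respect to $\mu$. Then $L:=\mathbf E_\nu Z=\binom nd(1+4t/5)^d$. Also $\mathbf E_\nu x_i^4\le3(\mathbf E_\nu x_i^2)^2$. If $I,J$ are independent uniform $d$-subsets of $\{1,\dots,n\}$, it follows that

$$\mathbf E_\nu Z^2/L^2\le\mathbf E\,3^{|I\cap J|}\le\sum_{k=0}^d\binom dk\Big(\frac{2d}n\Big)^k=\Big(1+\frac{2d}n\Big)^d\to1.$$

So $\nu(Z\ge L/2)\ge1/2$ for large $n$. The Cauchy–Schwarz inequality then gives

$$\mu(Z\ge L/2)\ge\tfrac14(1+4t^2/5)^{-n}\ge\tfrac14e^{-d}.$$

Since $N\ge(n/d)^d$, some sample point satisfies $Z(X_i)\ge L/2$ with probability tending to $1$. In that case $\lambda_{\max}\ge L/(2N)$. Finally $\binom nd/D\ge(1-d/n)^d\to1$ and $dt\to\infty$, so $L/N\ge\exp((\frac45-\frac12-o(1))dt)\to\infty$. □

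## 4. Proof of Proposition 1: extrapolation along segments

By affine invariance we assume that $X$ is isotropic. Let $\mu$ be its law and $\varrho$ its density. Throughout this section $n\ge n_0$ and $1\le d\le n^{1/250}$. We write $\mathcal E$ for a standard exponential variable; it satisfies $\|\mathcal E\|_r\le r$ for $r\ge1$. We will often use that $D_{k-1}\le(d/n)D_k$ for $1\le k\le d$.

We need two classical facts. By Gromov and Milman [17], the Poincaré inequality implies $\mu(|f-\int f\,d\mu|\ge t)\le Ce^{-ct}$ for $1$-Lipschitz $f$. Taking $f=\operatorname{dist}(\cdot,U)$, we get for Borel sets $U,U'$ of positive measure

$$\operatorname{dist}(U,U')\le C\Big(1+\log\frac1{\mu(U)}+\log\frac1{\mu(U')}\Big). \tag{4}$$

A. Markov's inequality states that a polynomial $P$ of degree at most $d$ in one variable satisfies

$$\max_{[0,\ell]}\|P'\|\le\frac{2d^2}{\ell}\max_{[0,\ell]}\|P\|. \tag{5}$$

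By applying linear functionals, this holds for polynomials with coefficients in any real normed space.

**Lemma 1.** *Let $s\ge1$, $r\ge2$, and let $\nu$ be a probability measure with $\nu\le e^s\mu$. There is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that*

(a) $\|Y-X\|_r\le C(s+r)$;

(b) *for $0\le t\le1$, the law of $Z_t=(1-t)X+tY$ is at most $e^{ts}\mu$.*

*Proof.* Take a coupling which minimizes $\mathbf E|Y-X|^r$.

(a) By Kantorovich duality [26, Theorem 5.10], the minimum equals the supremum of $\mathbf Eu(Y)-\mathbf Eg(X)$ over bounded continuous $u,g$ with $u(y)-g(x)\le|y-x|^r$ for all $x,y$. For such a pair, the sets $U_x=\{g\le g(x)\}$ and $U'_y=\{u\ge u(y)\}$ are at distance at least $(u(y)-g(x))_+^{1/r}$. By (4), almost surely

$$(u(Y)-g(X))_+^{1/r}\le C\Big(1+\log\frac1{\mu(U_X)}+\log\frac1{\mu(U'_Y)}\Big).$$

For $0\le a\le1$ we have $\mathbf P(\mu(U_X)\le a)\le a$ and $\mathbf P(\mu(U'_Y)\le a)\le e^sa$. So the two logarithms are stochastically dominated by $\mathcal E$ and $s+\mathcal E$. Taking $L_r$ norms gives (a).

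(b) We use McCann's displacement convexity [21] for the cost $|x-y|^r$; see [3, Theorem 6.2.4, Propositions 9.3.2 and 9.3.9]. It says that two absolutely continuous laws with finite $r$th moments have a unique optimal coupling, and that along its linear interpolation the relative entropy $\mathrm{Ent}(\cdot\,|\,\mu)$ with respect to a log-concave $\mu$ is convex in $t$.

Fix $t$ and a Borel set $U$ with $a=\mathbf P(Z_t\in U)>0$. Condition on the event $\{Z_t\in U\}$, and let $\pi_0,\pi_t,\pi_1$ be the conditional laws of $X,Z_t,Y$. The conditioned coupling is still optimal [26, Theorem 4.6]. Moreover $\pi_0\le\mu/a$, $\pi_1\le e^s\mu/a$ and $\pi_t(U)=1$. Jensen's inequality and displacement convexity give

$$\log\frac1{\mu(U)}\le\mathrm{Ent}(\pi_t\,|\,\mu)\le(1-t)\,\mathrm{Ent}(\pi_0\,|\,\mu)+t\,\mathrm{Ent}(\pi_1\,|\,\mu)\le\log\frac1a+ts.$$

Hence $a\le e^{ts}\mu(U)$. □

We also need a crude bound on derivatives.

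**Lemma 2.** *For $p\in\mathcal P_d$, we have $\|\nabla p(X)\|_2\le8nd^2\|p\|_2$.*

*Proof.* Let $X'$ be an independent copy of $X$ and let $0<t\le1/(2n)$. If $w=(1-t)x+tx'$, log-concavity gives

$$\varrho(x)\varrho(x')\le\varrho(w)\,(\sup\varrho)^t\varrho(x')^{1-t}.$$

Integrating $\varrho(x_0)^t\varrho(x')^{1-t}\le\varrho(tx_0+(1-t)x')$ in $x'$ and taking the supremum over $x_0$, we get $(\sup\varrho)^t\int\varrho^{1-t}\le(1-t)^{-n}$. Therefore the density of $(1-t)X+tX'$ is at most $(1-t)^{-2n}\varrho\le4\varrho$.

The $L_2$-valued polynomial $P(t)=p((1-t)X+tX')$ thus has norm at most $2\|p\|_2$ on $[0,1/(2n)]$. By (5), $\|P'(0)\|_2\le8nd^2\|p\|_2$. Since $X'$ is isotropic,

$$\|P'(0)\|_2^2=\mathbf E\langle X'-X,\nabla p(X)\rangle^2\ge\mathbf E|\nabla p(X)|^2.\qquad\square$$

We now introduce the second Euclidean structure. The function $\Lambda(\theta)=\log\mathbf Ee^{\langle\theta,X\rangle}$ is analytic near $0$. The normalized *Appell polynomials* $h_\alpha$ are defined by

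$$e^{\langle\theta,x\rangle-\Lambda(\theta)}=\sum_\alpha h_\alpha(x)\frac{\theta^\alpha}{\sqrt{\alpha!}}. \tag{6}$$

The leading term of $h_\alpha$ is $x^\alpha/\sqrt{\alpha!}$. We have $h_0=1$, $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$, and $\mathbf Eh_\alpha(X)=0$ for $\alpha\ne0$. Let $\|\cdot\|_*$ be the Euclidean norm on polynomials for which the $h_\alpha$ are orthonormal. If $p=\sum c_\alpha h_\alpha$, then

$$\sum_i\|\partial_ip\|_*^2=\sum_\alpha|\alpha|\,c_\alpha^2. \tag{7}$$

For a formal power series $f=\sum c_\alpha\theta^\alpha/\sqrt{\alpha!}$ with complex coefficients, in any number of variables, let $\|f\|_F^2=\sum|c_\alpha|^2$ be its squared Fock norm, and let $f_m$ be its homogeneous part of degree $m$. If $f$ is homogeneous of degree $m$, its Bombieri norm is $[f]=\|f\|_F/\sqrt{m!}$. This is the Euclidean norm of the symmetric tensor representing $f$. Since symmetrization is an orthogonal projection, $[fg]\le[f][g]$.

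Consider the series in $2n$ variables

$$\Gamma(\theta,\theta')=\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')-\langle\theta,\theta'\rangle.$$

By isotropy, $\Gamma=\sum_{m\ge3}\Gamma_m$. The next lemma rests on a cumulant bound of the kind proved in [8], which we derive here from the Poincaré inequality.

**Lemma 3.** *Let $b>0$, let $w_m$ be complex numbers with $|w_m|\le b^m$, and let $f=\exp(\sum_{m\ge3}w_m\Gamma_m)$. Then $f_0=1$, $f_1=f_2=0$ and $[f_m]\le(Cb)^mn^{\lfloor m/3\rfloor/2}$.*

*Proof.* If $p\in\operatorname{span}\{h_\alpha:|\alpha|=k\}$ with $k\ge1$, then $p$ has mean zero. The Poincaré inequality, (7) and induction on $k$ give $\|p\|_2^2\le C_P^k\,k!\,\|p\|_*^2$.

By (6), $\partial_i\Lambda=\sum_\alpha(\int x_ih_\alpha\,d\mu)\,\theta^\alpha/\sqrt{\alpha!}$. Since $\|x_i\|_2=1$, duality gives for $m\ge2$

$$\|\partial_i\Lambda_m\|_F^2=\sum_{|\alpha|=m-1}\Big(\int x_ih_\alpha\,d\mu\Big)^2\le C_P^{m-1}(m-1)!.$$

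As $\sum_i\|\partial_i\Lambda_m\|_F^2=m\|\Lambda_m\|_F^2$, we get $[\Lambda_m]^2\le nC_P^m$.

The map $(\theta,\theta')\mapsto\theta+\theta'$ has norm $\sqrt2$, and $\Gamma_m$ is obtained from $\Lambda_m(\theta+\theta')$ by deleting some monomials. Hence $[\Gamma_m]\le(2C_P)^{m/2}\sqrt n$. Finally, $f_m$ is the sum of $\frac1{k!}\prod_{i\le k}w_{m_i}\Gamma_{m_i}$ over the compositions $m=m_1+\dots+m_k$ with all $m_i\ge3$. There are at most $2^m$ of them, and each has $k\le\lfloor m/3\rfloor$. □

We join the two Euclidean structures by a family of bilinear forms. Let $W=e^{-\Gamma}$. For $z\in\mathbf C$ and $p,\tilde p\in\mathcal P_d$, put

$$B_z(p,\tilde p)=\sum_{m=0}^{2d}z^m\int\Big(W_m(\partial_x,\partial_{x'})\,p(x)\tilde p(x')\Big)\Big|_{x'=x}\,d\mu(x).$$

Terms with $m>2d$ would vanish. We identify $B_z$ with its matrix in the basis $(h_\alpha)_{|\alpha|\le d}$.

**Lemma 4.**

(a) *$B_0(p,p)=\|p\|_2^2$ and $B_1(p,p)=\|p\|_*^2$.*

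(b) *If $|z|\le n^{-5/4}$, then $|B_z(p,p)|\le2\|p\|_2^2$.*

(c) *If $|z|\le n^{1/16}$, then $\|B_z-\mathrm{Id}\|_{HS}\le\sqrt D$. Moreover, $\|B_0-\mathrm{Id}\|_{HS}^2\le C(d)D/n$.*

*Proof.* (a) The first identity is immediate. Differentiating (6) in $x_i$ multiplies it by $\theta_i$. It follows that $B_z(h_\alpha,h_\beta)$ is the coefficient of $\theta^\alpha\theta'^\beta/\sqrt{\alpha!\beta!}$ in

$$W(z\theta,z\theta')\,e^{\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')}=e^{\langle\theta,\theta'\rangle}f,\qquad f=\exp\Big(\sum_{m\ge3}(1-z^m)\Gamma_m\Big). \tag{8}$$

For $z=1$ this series is $\sum_\alpha\theta^\alpha\theta'^\alpha/\alpha!$, so $B_1=\mathrm{Id}$.

(b) Put $L=8nd^2$. Iterating Lemma 2 gives $\sum_{|\alpha|=k}\|\partial^\alpha p\|_2^2/\alpha!\le L^{2k}\|p\|_2^2/k!$. By Cauchy–Schwarz, the coefficient of $z^m$ in $B_z(p,p)$ has modulus at most

$$\|W_m\|_F\Big(\sum_{|\alpha|+|\beta|=m}\frac{\|\partial^\alpha p\|_2^2\,\|\partial^\beta p\|_2^2}{\alpha!\,\beta!}\Big)^{1/2}\le[W_m](\sqrt2L)^m\|p\|_2^2.$$

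By Lemma 3 this is at most $(Cn^{7/6}d^2)^m\|p\|_2^2$. Since $Cn^{7/6}d^2|z|\le Cd^2n^{-1/12}\le1/2$, summing over $m$ gives (b).

(c) Let $f$ be as in (8). Lemma 3 applies to it with $b=2\max(1,|z|)$. Put $E_\ell=\langle\theta,\theta'\rangle^\ell/\ell!$, so that $\|E_\ell\|_F^2=\#\{\alpha:|\alpha|=\ell\}$. If $m+2\ell\le2d$, submultiplicativity gives

$$\|f_mE_\ell\|_F^2\le\frac{(m+2\ell)!}{(2\ell)!}[f_m]^2\|E_\ell\|_F^2\le(2d)^m[f_m]^2\|E_\ell\|_F^2.$$

By (8), $\|B_z-\mathrm{Id}\|_{HS}$ is at most the Fock norm of the part of $e^{\langle\theta,\theta'\rangle}(f-1)$ of total degree at most $2d$. For fixed $m$, the polynomials $f_mE_\ell$ have different degrees and are therefore orthogonal. Hence

$$\|B_z-\mathrm{Id}\|_{HS}\le\sum_{m=3}^{2d}(2d)^{m/2}[f_m]\sqrt{D_{d-\lceil m/2\rceil}}\le\sqrt D\sum_{m=3}^{2d}(Cbd)^m\,n^{-(\lceil m/2\rceil-\lfloor m/3\rfloor)/2}.$$

The integer $\lceil m/2\rceil-\lfloor m/3\rfloor$ is at least $m/6$. This gives the first claim, because $Cbd\,n^{-1/12}\le2Cd\,n^{-1/48}\le1/2$. The same integer is at least $1$, which gives the second claim. □

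Let $p_1,\dots,p_D$ be a basis of $\mathcal P_d$ which is orthonormal for $\|\cdot\|_*$ and orthogonal for $\|\cdot\|_2$. The numbers $\lambda_a=\|p_a\|_2^2>0$ are the eigenvalues of $B_0$. Let $\mathcal N(\lambda)=\#\{a:\lambda_a\le\lambda\}$.

**Lemma 5.** *For every $\lambda>0$, $\mathcal N(\lambda)\le5\lambda^{1/10}D$. Also $\mathcal N(1/2)\le C(d)D/n$.*

*Proof.* The second bound follows from $\mathcal N(1/2)\le4\|B_0-\mathrm{Id}\|_{HS}^2$. For the first, suppose that $k=\mathcal N(\lambda)\ge1$ and consider the polynomial

$$g(z)=\frac1k\sum_{\lambda_a\le\lambda}B_z(p_a,p_a).$$

By Lemma 4, $g(1)=1$ and $|g|\le2\lambda$ on the circle $|z|=n^{-20/16}$. On the circle $|z|=n^{1/16}$, we have $|g(z)|\le\|B_z\|_{HS}/\sqrt k\le2\sqrt{D/k}$. The three-circles theorem yields

$$1\le(2\lambda)^{1/21}\big(2\sqrt{D/k}\big)^{20/21},$$

that is, $k\le2^{21/10}\lambda^{1/10}D$. □

For $0\le k\le d$, let $H_k(x)=(\sum_{|\alpha|\le k}h_\alpha(x)^2)^{1/2}$. This is the norm of evaluation at $x$ on $(\mathcal P_k,\|\cdot\|_*)$. By (7), directional derivatives satisfy $\|\partial_vp\|_*\le\sqrt d\,|v|\,\|p\|_*$ on $\mathcal P_d$. So for $j\le k\le d$,

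$$\sum_{|\alpha|\le k}\big(\partial_v^jh_\alpha(x)\big)^2=\sup_{p\in\mathcal P_k,\ \|p\|_*\le1}\big(\partial_v^jp(x)\big)^2\le d^j|v|^{2j}H_{k-j}(x)^2. \tag{9}$$

**Lemma 6.** *For $0\le k\le d$, $\|H_k(X)^2\|_2\le3D_k$.*

*Proof.* Let $a=\max_{k\le d}\|H_k(X)^2\|_2/D_k$. The term $k=0$ equals $1$. For $k\ge1$, Lemma 4(c) with $z=0$ and with $k$ in place of $d$ shows that $\mathbf EH_k(X)^2\le2D_k$, since this expectation is the trace of the corresponding matrix $B_0$. By (9), $|\nabla(H_k^2)|\le2\sqrt d\,H_kH_{k-1}$. The Poincaré and Cauchy–Schwarz inequalities give

$$\mathbf EH_k(X)^4\le4D_k^2+4C_Pd\,a^2D_kD_{k-1}\le\big(4+4C_Pa^2d^2/n\big)D_k^2.$$

Thus $a^2\le4+a^2/2$, and $a\le3$. □

*End of the proof of Proposition 1.* Let $s\ge1$ and let $\nu\le e^s\mu$ be a probability measure. Take the coupling of Lemma 1 with $r=4d$, and put $V=Y-X$, so that $\|V\|_{4d}\le Csd$. Define operators $T_j$ from $(\mathcal P_d,\|\cdot\|_2)$ to the $L_2$ space of the coupling by

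$$p(X+tV)=\sum_{j=0}^dt^j\,T_jp.$$

Thus $T_jp$ is $\frac1{j!}\partial_v^jp(x)$ evaluated at $(x,v)=(X,V)$, and $T_0$ is an isometry.

By Lemma 1(b), $\|p(X+tV)\|_2\le2\|p\|_2$ for $0\le t\le1/s$. Applying (5) $j$ times gives $\|T_j\|\le2(2sd^2)^j$. On the other hand, (9), Cauchy–Schwarz and Lemma 6 give for $1\le j\le d$

$$\sum_a\|T_jp_a\|_2^2=\sum_{|\alpha|\le d}\|T_jh_\alpha\|_2^2\le d^j\,\mathbf E\big[|V|^{2j}H_{d-j}(X)^2\big]\le3d^j(Csd)^{2j}(d/n)^jD.$$

So, with $\kappa=Csd^2\geq1$ for a suitable $C$,

$$\|T_j\|\le\kappa^j,\qquad\sum_a\|T_jp_a\|_2^2\le\kappa^{2j}n^{-j}D\qquad(1\le j\le d).$$

The polynomials $p_a/\sqrt{\lambda_a}$ are orthonormal for $\|\cdot\|_2$. Use the first bound for the indices with $\lambda_a\le\lambda$ and the second for the others. This gives

$$\|T_j\|_{HS}^2\le\kappa^{2j}\big(\mathcal N(\lambda)+\lambda^{-1}n^{-j}D\big).$$

Choosing $\lambda=n^{-10j/11}$ or $\lambda=1/2$ and applying Lemma 5, we obtain

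$$\|T_j\|_{HS}^2\le\kappa^{2j}D\,\min\big(6n^{-j/11},\ C(d)/n\big). \tag{10}$$

Let $T=\sum_jT_j$, so that $Tp=p(Y)$. The matrix of $T^*T$ in the basis $\Phi$ is $\int\Phi\otimes\Phi\,d\nu$. We have $T^*T-\mathrm{Id}=\sum_{(i,j)\ne(0,0)}T_i^*T_j$. Grouping the terms by their larger index,

$$\Big\|\int\Phi\otimes\Phi\,d\nu-\mathrm{Id}\Big\|_{HS}\le\sum_{j=1}^d(2j+1)\kappa^j\|T_j\|_{HS}\le\omega(s)\sqrt D, \tag{11}$$

where, by (10), $\omega$ may be either of the functions

$$\omega_1(s)=\sum_{j=1}^d\big(Cd^4s^2n^{-1/22}\big)^j,\qquad\omega_2(s)=C(d)s^{2d}/\sqrt n.$$

Now let $M$ be symmetric with $\|M\|_{HS}=1$, and put $Q=(\langle M\Phi,\Phi\rangle-\operatorname{tr}M)/\sqrt D$. By (11), $|\int Q\,d\nu|\le\omega(s)$ for every probability measure $\nu\le e^s\mu$. If the set $\{Q>\omega(s)\}$ had $\mu$-measure at least $e^{-s}$, conditioning $\mu$ on it would contradict this bound. The same holds for $-Q$. Hence

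$$\mu(|Q|>\omega(s))\le2e^{-s}\le\mathbf P(1+\mathcal E>s)\qquad(s\ge1).$$

So $|Q(X)|$ is stochastically dominated by $\omega(1+\mathcal E)$. For $j\le d$ we have $\|(1+\mathcal E)^{2j}\|_q\le(1+2jq)^{2j}\le(3dq)^{2j}$. Therefore

$$\|Q(X)\|_q\le\omega(3dq).$$

With $\omega=\omega_2$ this is part (b). For part (a), take $\omega=\omega_1$ and $q=n^{1/200}$. Then $d^6q^2n^{-1/22}\le n^{0.034-1/22}\le n^{-0.0114}$, so $\omega_1(3dq)\le n^{-0.011}$ for $n\ge n_0$. □

## 5. Proof of Proposition 2: the barrier method

We use the barrier method of Batson, Spielman and Srivastava [7], which Srivastava and Vershynin [24] adapted to random vectors. As in Chafaï and Tikhomirov [11], the barrier receives an additional shift when it comes too close to the spectrum. Here the shift is chosen to keep the Hilbert–Schmidt norm of the resolvent bounded, so that (3) applies.

*Proof.* Let $y=\sqrt{D/N}\le1$ and $\tau=\eta^2/1000$. The hypothesis on $\delta$ reads $D^{-1/2}\le\delta$ and $\delta\sqrt q\le\tau^4$. We treat both edges together, taking $\sigma=1$ for the upper bound and $\sigma=-1$ for the lower bound. When $\sigma=-1$ we may assume $(1+\eta)y\le1$, since otherwise the bound is trivial. In that case $1-y\ge\eta y$ and $1-y\geq\eta/2$. Put

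$$\phi=\frac y{1+\sigma y},\qquad\beta=\frac1{\tau^2N},\qquad\Delta=\sigma+y+336\tau y,\qquad f(a)=\frac\sigma{1-\sigma a}.$$

Then $\phi\le y/\tau$, $\sigma\phi\le1/2$ and $-1\le\Delta\le3$. Also $\beta\le\tau y$, because $Ny\ge D\ge\tau^{-3}$. We have $f(\phi)=\sigma+y$, and $0<f'\le16$ on the set $\{\sigma a\le3/4\}$. Hence

$$f(a)\le\sigma+y+16(a-\phi)_+\qquad\text{whenever }\sigma a\le3/4. \tag{12}$$

*The barrier.* Let $S_k=\sigma\sum_{i\le k}Y_i\otimes Y_i$, with $S_0=0$. For $u>\lambda_{\max}(S_k)$ let $m_k(u)=\operatorname{tr}(u-S_k)^{-1}$. Set $u_0=D/\phi$. For $k\ge1$, let $v_k$ be the unique number larger than $\lambda_{\max}(S_{k-1})$ such that $\operatorname{tr}(v_k-S_{k-1})^{-2}=\beta$, and set

$$u_k=\max(v_k,\,u_{k-1}+\Delta),\qquad r_k=u_k-u_{k-1}-\Delta\ge0,\qquad R_k=(u_k-S_{k-1})^{-1}.$$

The matrix $R_k$ is positive definite and depends only on $Y_1,\dots,Y_{k-1}$. It satisfies $\operatorname{tr}R_k^2\le\beta$, with equality if $r_k>0$. Define

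$$a_k=\langle R_kY_k,Y_k\rangle,\quad b_k=\langle R_k^2Y_k,Y_k\rangle,\quad\xi_k=a_k-\operatorname{tr}R_k,\quad\zeta_k=b_k-\operatorname{tr}R_k^2.$$

Apply (3) conditionally on $Y_1,\dots,Y_{k-1}$. Since $\|R_k\|_{HS}\le\sqrt\beta$ and $\|R_k^2\|_{HS}\le\beta$, we get

$$\|\xi_k\|_q\le\tau^3y,\qquad\|\zeta_k\|_q\le\delta\sqrt D\beta\le\frac{\tau^2y}{\sqrt{qN}},\qquad\|b_k\|_2\le2\delta\sqrt D\beta\le\frac{\sqrt D}N. \tag{13}$$

*A good event.* Let $\Omega$ be the event on which

$$\max_{k\le N}\Big|\sum_{i\le k}\zeta_i\Big|\le\tau y,\qquad\max_{k\le N}\xi_k\le\frac18,\qquad\sum_{k\le N}b_k(\xi_k-\tau y)_+\le\tau y.$$

The $\zeta_k$ are martingale differences, so $\|\sum\zeta_k\|_q^2\le(q-1)\sum\|\zeta_k\|_q^2$ by [22]. By (13) and Doob's maximal inequality, the first condition fails with probability at most $\tau^q$.

The second condition fails with probability at most $N(8\tau^3y)^q\le D(8\tau^3)^q\le\tau^q$, because $q\ge2$ and $D\le e^q$.

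For the third, $\mathbf E(\xi_k-\tau y)_+^2\le(\tau y)^{2-q}\|\xi_k\|_q^q\le(\tau y)^2\tau^{2q}$. By Cauchy–Schwarz and (13), the sum has expectation at most $\sqrt D\,\tau^q\cdot\tau y$. So the third condition fails with probability at most $\sqrt D\tau^q$. Altogether,

$$\mathbf P(\Omega^c)\le(2+\sqrt D)\tau^q\le3(2\tau)^q\le e^{-q}.$$

*The induction.* We claim that on $\Omega$, for $0\le k\le N$, we have $u_k>\lambda_{\max}(S_k)$ and

$$m_k(u_k)+\beta\sum_{i\le k}r_i\le\phi+\Delta\sum_{i\le k}\zeta_i+16\sum_{i\le k}b_i(\xi_i-\tau y)_+. \tag{14}$$

On $\Omega$, the right-hand side is at most $\phi+19\tau y$.

The claim holds for $k=0$. Assume it for $k-1$. The function $m_{k-1}$ is convex, and its derivative at $u_k$ is $-\operatorname{tr}R_k^2$. Therefore

$$\operatorname{tr}R_k\le m_{k-1}(u_{k-1})-(\Delta+r_k)\operatorname{tr}R_k^2=m_{k-1}(u_{k-1})-\Delta\operatorname{tr}R_k^2-\beta r_k. \tag{15}$$

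In particular $\operatorname{tr}R_k\le\phi+19\tau y+\beta\le\phi+20\tau y$. If $\sigma=1$, this gives $a_k\le\frac12+20\tau+\frac18\le\frac34$. If $\sigma=-1$, then $\sigma a_k\le0$. In both cases (12) applies. Since $a_k-\phi\le21\tau y+(\xi_k-\tau y)_+$, it gives

$$f(a_k)\le\Delta+16(\xi_k-\tau y)_+.$$

As $\sigma a_k<1$, the matrix $u_k-S_k=R_k^{-1}-\sigma Y_k\otimes Y_k$ is positive definite. The Sherman–Morrison formula and (15) yield

$$m_k(u_k)=\operatorname{tr}R_k+f(a_k)b_k\le m_{k-1}(u_{k-1})-\beta r_k+\Delta\zeta_k+16b_k(\xi_k-\tau y)_+.$$

This proves the claim.

*Conclusion.* Since $m_N(u_N)>0$, inequality (14) gives $\sum_kr_k\le(\phi+19\tau y)/\beta\le2\tau Ny$. Moreover $u_0+N(\sigma+y)=\sigma N(1+\sigma y)^2$. So on $\Omega$,

$$\lambda_{\max}(\sigma A)\le\frac{u_N}N\le\sigma(1+\sigma y)^2+338\tau y\le\sigma(1+\sigma y)^2+\frac{\eta^2y}2.$$

For $\sigma=1$, the right-hand side is at most $(1+y+\eta y)^2$. For $\sigma=-1$, we obtain $\lambda_{\min}(A)\ge(1-y-\eta y)^2$, because

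$$(1-y)^2-(1-y-\eta y)^2\ge\eta y(1-y)\ge\eta^2y/2.$$

A union bound over the two signs completes the proof. □
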